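# Threshold Pricing and Balanced Promotions under Strongly Gain-Seeking Demand or One-Period Memory

Claude

*Autonomous unpublished manuscript*

We study discounted dynamic pricing with piecewise linear, gain-seeking demand and an exponentially smoothed reference price. Hu, Chen and Hu (2016) proved that cyclic skimming is optimal when consumers remember only the last price and demand ignores losses. Under the standing assumptions of their model, we determine the structure of the optimal strategy in three regimes: one-period memory with any loss sensitivity; any memory and loss sensitivity, when the gain sensitivity exceeds an explicit bound; and any memory with no loss sensitivity, when the price ceiling is below an explicit bound. None of these regimes bounds the gain sensitivity from above. In each, one threshold separates surcharges from discounts, and surcharges are eventually spaced evenly. If their frequency is rational, all paths of the strategy converge to one optimal cycle. In the second regime, every surcharge that follows a discount equals the ceiling. If memory also lasts one period, cyclic skimming is optimal, and a closed-form condition is necessary and sufficient for high-low pricing.

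*Key words:* dynamic pricing, reference price, gain-seeking demand, threshold policy, balanced sequences

## 1. Introduction

A retailer that sells to repeat buyers sets two things with each price: the current margin, and the benchmark against which later prices are judged. When demand responds more to a price below this benchmark than to one above it, the retailer profits from raising the benchmark and then spending it on promotions. Kopalle et al. (1996) and Popescu and Wu (2007) show that such *gain-seeking* demand rules out a steady state. The harder question is what takes its place.

The closest work is Hu et al. (2016). They prove that a cyclic skimming strategy is optimal under two simultaneous restrictions: the reference price is the last price, and demand does not react to losses. Outside that case, they observe numerically that a single threshold separates surcharges from discounts, and they leave the proof open. Their computed strategies have many discontinuities, and the resulting dynamics are not characterized. For high-low pricing they give a sufficient condition, under the same two restrictions.

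This paper proves the threshold property and classifies the dynamics in three regimes. The first drops the restriction on losses. The second drops both restrictions when gain-seeking is strong enough. The third drops the restriction on memory when the price ceiling is low enough. In all three, any two windows of equal length eventually contain the same number of surcharges, up to one. A rational surcharge frequency gives a single limiting cycle, and skimming is the case of frequency $1/n$. For strongly gain-seeking demand with one-period memory, we obtain cyclic skimming with loss sensitivity allowed, and we decide exactly when high-low pricing is optimal. Parameters outside the three regimes remain open.

Strong gain-seeking is difficult because profit need not be concave in prices, even after each period has been designated a discount or a surcharge. Our proof needs no joint concavity. It compares the two possible orders of a discount and a surcharge, using a supporting line of the value function as the terminal reward.

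Several related models have been analyzed. Chen et al. (2017) give algorithms for finite-horizon versions of the problem. Wang (2016) and Chen and Nasiry (2020) obtain price variation from consumer heterogeneity. Agrawal and Tang (2024) study markdowns under a running-average reference price, and Baek et al. (2025) characterize optimal cycles with finite memory and a finite price set.

Evenly spaced, or *balanced*, decisions are optimal in other control problems (Hajek 1985, Dance and Silander 2019). Once a map is known to preserve circular order, its rotation theory is classical (Keener 1980, Rhodes and Thompson 1986; see Granados et al. 2017 for a survey). We borrow that argument. Our contribution is to show that the optimal pricing map has this order property.

Section 2 states the model. Section 3 gives the structure of the optimal strategy, and Section 4 gives its dynamics. Section 5 evaluates our conditions on an empirical example, and Section 6 concludes. All proofs are in Appendix A.

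## 2. Model

We use the model of Hu et al. (2016). Prices and reference prices lie in $[0,U]$, and
$$r_{t+1}=\alpha r_t+(1-\alpha)p_t,\qquad 0\le\alpha<1.$$
Given $a,b>0$ and $0\le\eta^-<\eta^+$, the one-period profit is
$$\Pi=\max\{\Pi^+,\Pi^-\},\qquad \Pi^\pm(r,p)=p\,[b-ap+\eta^\pm(r-p)].$$
We retain their standing assumption
$$\frac{b}{2a}\le U\le\frac{b}{a+\eta^-},\tag{1}$$
which makes the static monopoly price feasible and keeps demand nonnegative. It implies $\eta^-\le a$ and $b\ge2\eta^-U$. The discount factor is $\gamma\in(0,1)$. We abbreviate
$$\beta=1-\alpha,\quad \nu=1-\gamma\alpha,\quad \mu=1-\gamma\alpha^2,$$
$$a_\pm=a+\eta^\pm,\quad \delta=\eta^+-\eta^-,\quad w=\sqrt{a_+/a_-}.$$
The number $w>1$ measures the strength of gain-seeking. Note that $\gamma\beta\le\nu\le\mu$.

The value function solves
$$V(r)=\max_{p\in[0,U]}\ \Pi(r,p)+\gamma V(\alpha r+\beta p).\tag{2}$$
Let $p^*(r)$ be the largest maximizer. Replacing $\Pi$ by $\Pi^\pm$ on the right of (2) gives two *branch problems*, with largest maximizers $p^\pm(r)$. Hu et al. (2016) show that $V$ is continuous, convex and nondecreasing, that the branch objectives have increasing differences in $(r,p)$, and that $p^\pm$ are nondecreasing. These facts hold for all parameters.

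A price is a *discount* if $p<r$ and a *surcharge* if $p>r$. An *optimal cycle* is a periodic optimal path. It is *skimming* if exactly one of its prices is a surcharge, *penetrating* if exactly one is a discount, and *high-low* if its length is two.

**Lemma 1.** *(i) Optimal prices are positive, and there is $\varepsilon>0$ such that $|p-r|\ge\varepsilon$ whenever $p$ is optimal at $r$.*

*(ii) Along an optimal path, let $\eta_t=\eta^+$ at discounts and $\eta_t=\eta^-$ at surcharges. Then*
$$q_t=\sum_{i\ge0}(\gamma\alpha)^i\eta_{t+i}\,p_{t+i}$$
*is a subgradient of $V$ at $r_t$. The price $p_t$ maximizes $\Pi(r_t,p)+\gamma\beta q_{t+1}p$ on $[0,U]$, and*
$$p_t=\min\left\{U,\ \frac{b+\eta_tr_t+\gamma\beta q_{t+1}}{2(a+\eta_t)}\right\}.\tag{3}$$

It follows that if a branch problem attains $V(r)$, then all its maximizers are optimal prices of the corresponding type.

## 3. Optimal Pricing Strategy

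Our results apply under the following assumption.

**Assumption 1.** *At least one of these conditions holds.*

*(a) One-period memory:* $\alpha=0$.

*(b) Strong gain-seeking:*
$$\gamma\beta\,(w-1)\ \ge\ \nu\left(1+\frac{\beta}{4}\right).$$

*(c) No loss sensitivity and a low ceiling:* $\eta^-=0$ *and*
$$U<\frac ba\cdot\frac{\eta^++\alpha a}{(1+\alpha)\eta^++2\alpha a}.$$

The case $\alpha=\eta^-=0$ of Hu et al. (2016) lies in (a). Condition (b) holds for any given $\alpha$, $\gamma$ and $\eta^-$ once $\eta^+$ is large. If $w>9/4$, it holds for any given $\alpha$ once $\gamma$ is close to one. The bound in (c) always exceeds $b/(2a)$, so (c) is compatible with (1) for every $\alpha$, $\gamma$ and $\eta^+$.

Under (b), the firm always ends a promotion by returning to the ceiling.

**Lemma 2.** *Under Assumption 1(b), on every optimal path, a surcharge that immediately follows a discount equals $U$.*

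The next lemma is the main step. It says that discounting first belongs to higher reference prices, and also leads to higher ones.

**Lemma 3.** *Let Assumption 1 hold. Suppose an optimal path from $r_1$ starts with a discount and then a surcharge, reaching $s_1$ after these two periods. Suppose an optimal path from $r_2\ge r_1$ starts with a surcharge and then a discount, reaching $s_2$. Then $r_1=r_2$ and $s_2\le s_1$.*

Write $f(r)=\alpha r+\beta p^*(r)$ and $f_\pm(r)=\alpha r+\beta p^\pm(r)$.

**Proposition 1.** *Under Assumption 1, there is $R\in(0,U)$ such that every optimal price is a surcharge for $r<R$ and a discount for $r>R$. Both types are optimal at $R$, and*
$$p^*(r)=\begin{cases}p^-(r),& r\le R,\\ p^+(r),& r>R.\end{cases}$$
*Moreover, $A=f_+(R)$ and $B=f_-(R)$ satisfy $A<R<B$ and*
$$f(B)\le f(A).\tag{4}$$

The first assertion is the property that Hu et al. (2016) observed numerically. Inequality (4) says that the images of the two branches on $[A,B]$ meet in at most one point.

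## 4. Dynamics of the Optimal Pricing Strategy

Inequality (4) controls the dynamics however many jumps the two branches have.

**Proposition 2.** *Under Assumption 1, every reference price path of $p^*$ enters $[A,B]$ in finite time and stays there. There is a number $\rho\in(0,1)$, independent of the initial reference price, with the following properties.*

*(i) On paths in $[A,B]$, the numbers of surcharges in any two windows of $T$ periods differ by at most one, and each is within one of $\rho T$.*

*(ii) On these paths, the number of discounts between successive surcharges takes either one value or two consecutive values. Prices are nonincreasing within each run of discounts.*

*(iii) If $\rho=m/n$ in lowest terms, there is an optimal cycle of length $n$, with $m$ surcharges, to which every path of $p^*$ converges up to a shift in time. This cycle is skimming exactly when $m=1$, and penetrating exactly when $m=n-1$.*

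*(iv) If $\rho$ is irrational, no path of $p^*$ is asymptotically periodic.*

When $\alpha=\eta^-=0$, the function $p^-$ is a constant above $R$. Every surcharge then restarts the same path, so $m=1$ and we recover the skimming theorem of Hu et al. (2016). Lemma 2 gives a different reason for a restart, one that survives loss sensitivity. Define
$$\hat b=b+\gamma\eta^-U,\qquad p_L=\frac{\hat b+\eta^+U}{2a_+},\qquad \tilde p=\frac{\hat b+\eta^+p_L}{2a_+}.$$

**Proposition 3.** *Let $\alpha=0$ and $\gamma(w-1)\ge5/4$. Then every path of $p^*$ joins the same skimming cycle in finite time, and the top price of this cycle is $U$. An optimal high-low cycle exists if and only if*
$$a_+\tilde p^{\,2}-\eta^-Up_L+\frac{\gamma a_+(\eta^+\tilde p-\eta^-U)^2}{4a_+^2-\gamma(\eta^+)^2}\ \le\ \frac{U(b-a_-U)+\gamma a_+p_L^2}{1+\gamma}.\tag{5}$$
*In that case its prices are $U$ and $p_L$.*

Condition (5) weighs the benefit of a second discount against the cost of postponing the next cycle.

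The conclusion of Proposition 2 cannot be strengthened to skimming throughout (a). Other patterns are known for myopic pricing (Hu et al. 2016, using Rajpathak et al. 2012). They also occur for positive discount factors and arbitrarily small loss sensitivity.

**Proposition 4.** *Fix $a=b=1$, $U=3/4$, $\alpha=0$, $0<\gamma\le10^{-3}$ and $0<\eta^-\le10^{-2}$. As $\eta^+$ ranges over $[1,24]$, the frequency $\rho$ takes every value in $[1/3,1/2]$.*

## 5. Numerical Example

For Star Kist tuna, Hu et al. (2016) use $a=569.39$, $b=581.96$, $\eta^+=2671.2$, $\eta^-=0$ and $U=1$. Hence $w\approx2.386$. Their skimming theorem applies only at $\alpha=0$. At their discount factor $\gamma=0.9$, Assumption 1(b) also covers every $\alpha\in[0.03,0.54]$. At $\gamma=0.99$, it covers every $\alpha\in[0,0.97]$.

At $\alpha=0$ and $\gamma=0.9$, their sufficient condition for high-low pricing fails: its left side is about $0.71$ and its right side is about $0.30$. The two sides of (5) are about $337$ and $393$. Thus the high-low cycle with prices $1$ and $p_L\approx0.502$ is optimal.

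Our results do not cover their experiments with $\alpha\ge0.6$ at $\gamma=0.9$. Nor do they cover their experiments with $\eta^->0$ and $U=1$, which violate (1).

## 6. Conclusion

We have shown that the cyclic skimming theorem is one case of a broader structure. Under Assumption 1, the optimal strategy has one threshold, spaces its surcharges evenly, and has one limiting cycle whenever the surcharge frequency is rational. Strong gain-seeking pins the post-promotion price to the ceiling. Together with one-period memory, it yields an exact test for high-low pricing.

We have not settled the case in which $\alpha>0$ and both (b) and (c) fail. Propositions 1 and 2 use Assumption 1 only through Lemma 3, so extending that two-period comparison would extend both.

## Appendix A: Proofs of Lemmas and Propositions

### Proof of Lemma 1

(i) The objective in (2) is strictly increasing near $p=0$, so optimal prices are positive. For $0<r<U$, its right derivative at $p=r$ exceeds its left derivative by at least $\delta r$. Hence $p=r$ is not optimal.

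If $p=U$ were optimal at $r=U$, the constant path $U$ would be optimal. Lowering only its first price increases discounted profit at the rate
$$2aU-b+U(\eta^+-\gamma\beta\eta^-/\nu)>0,$$
a contradiction. The set of optimal pairs $(r,p)$ is therefore compact and disjoint from the diagonal, which gives $\varepsilon$.

(ii) Start from $r$ instead of $r_t$, and keep all later prices and coefficients $\eta_{t+i}$. Since $\Pi\ge\Pi^\pm$, we obtain $V(r)\ge V(r_t)+q_t(r-r_t)$.

Replacing $V$ in (2) by its supporting line at $r_{t+1}$ weakly lowers the objective and preserves its value at $p_t$. So does the further replacement of $\Pi$ by the branch active at $p_t$. The resulting concave quadratic has the maximizer (3). ∎

### Proof of Lemma 2

Suppose an optimal path moves from $r$ to $x$ by a discount $d$, and then to $s$ by a surcharge $v<U$. Divide prices, reference prices and $U$ by $v$. Divide $a$ and $\eta^\pm$ by $a_-$, and divide $b$ by $a_-v$. This multiplies profit by a constant and preserves $w$. We may therefore assume
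$$v=a_-=1,\qquad a_+=w^2,\qquad \delta=w^2-1,\qquad b\ge U>1.$$

Write $\eta=\eta^-$. Let $q$ be the subgradient at $s$ from Lemma 1, and put $k=\gamma\beta q$. By (3),
$$b+k+\eta x=2,\qquad 2w^2d=P+\delta r,\qquad P:=b+\eta r+\gamma\beta\eta+\gamma\alpha k.\tag{6}$$
Thus $k\le1$. Since $r>x$,
$$P=\nu b+\gamma\alpha(2-\eta x)+\eta r+\gamma\beta\eta\ \ge\ 2-\nu+\gamma\beta\eta.\tag{7}$$
Assumption 1(b) gives
$$w\ge2,\qquad \nu\le\nu/\gamma\le(w-1)\beta(1-\beta/5).\tag{8}$$
Define $j=1-x>0$ and $\xi=r-2/(w+1)$, so that $s=1-\alpha j$. We derive incompatible bounds on $\xi$.

*Step 1: An upper bound.* We have $V(x)=\Pi^-(x,1)+\gamma V(s)$ and $V(x)\ge V(s)-q\beta j$. With (6), these give
$$(1-\gamma)V(s)\le1-k+kj/\gamma.$$
Charging $1/w$ at $s$ and using the supporting line at $s$ gives
$$(1-\gamma)V(s)\ge\Pi^+(s,1/w)+k(1/w-s)\ge(2+\delta s)/w-1-ks.$$
Hence $(2+\delta s)/w-2\le k\nu j/\gamma$. Substituting $s=1-\alpha j$ and using $k\le1$ and (8), we obtain $w-1\le j(w+\alpha-w\beta^2/5)$. Therefore
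$$\frac{j}{w-1}\ge\frac1{w+\alpha}+\frac{w\beta^2}{5(w+\alpha)^2}.$$

On the other hand, $j=\alpha(1-r)+\beta(1-d)$, and (6) and (7) give
$$1-d\le\frac{w-1}{w}+\frac{\nu-\delta\xi}{2w^2}.$$
By (8),
$$\frac{j}{w-1}\le\frac{\alpha}{w+1}+\frac\beta w+\frac{\beta^2(1-\beta/5)}{2w^2}-\xi\left[\frac{\alpha}{w-1}+\frac{\beta(w+1)}{2w^2}\right].$$
Combining the two bounds on $j$ yields
$$\xi\left[\frac{\alpha w^2}{w-1}+\frac{\beta(w+1)}2\right]\le\frac{\alpha\beta w}{(w+1)(w+\alpha)}+\beta^2\left[\frac12-\frac\beta{10}-\frac{w^3}{5(w+\alpha)^2}\right].$$

Since $w^3/(w+\alpha)^2\ge2/(1+\alpha/2)^2\ge2\beta$, the right side is at most $\alpha\beta(2+3\beta)/6$. The bracket on the left is at least $4\alpha+3\beta/2$, and also at least $w(\alpha+\beta/2)$. Thus
$$\xi\le\frac{\alpha\beta(2+3\beta)}{24\alpha+9\beta}\le\frac\beta9,\qquad w\xi\le\frac{\alpha\beta(2+3\beta)}{6\alpha+3\beta}\le\frac29.\tag{9}$$
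The final inequalities in these two chains reduce to $9\beta^2-8\beta+2\ge0$ and $(3\beta-2)^2(\beta+1)\ge0$. In particular, $r\le7/9$.

*Step 2: A lower bound.* Put $y=\alpha r+\beta$ and $d'=(2+\delta y)/(2w^2)\le1$. Compare the optimal prices $(d,1)$ with the feasible prices $(1,d')$, bounding the continuation value by the supporting line at $s$. By (6), up to a common constant, the first pair earns
$$w^2d^2+\gamma(1-\eta\beta d),$$
and the second earns at least
$$P-1-\gamma\beta\eta+\gamma w^2d'^2+\gamma\beta\eta(1-d)d'.$$
With $\phi(z)=(z+\delta r)^2/(4w^2)-z$, optimality implies
$$\phi(P)+\gamma\beta\eta(1-d)(1-d')+1+\gamma-\gamma w^2d'^2\ge0.$$
The function $\phi$ is convex and $\phi'(P)=d-1<0$. So (7) gives $\phi(2-\nu)\ge\phi(P)+\gamma\beta\eta(1-d)$. It follows that
$$(2-\nu+\delta r)^2-\gamma(2+\delta y)^2+4w^2\gamma\beta\ge0.$$

Expand this and divide by $\nu\delta(w+1)$ to get
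$$\frac{\nu}{\delta(w+1)}+\frac{2r}{w+1}+(w-1)r^2\ge\frac{\gamma\beta(w-1)}{\nu}\,\bigl[1-\alpha(1-r)^2\bigr].$$
The first term on the left is at most $\beta/(w+1)^2$. By Assumption 1(b), the right side is at least $r(2-r)+\beta\bigl[\tfrac14+\tfrac34(1-r)^2\bigr]$. Writing $z=1/(w+1)\le1/3$, we obtain
$$wr\xi\ge\beta\left[\tfrac14+\tfrac34(1-r)^2-z^2\right].\tag{10}$$

*Step 3: Contradiction.* By (9), $wr\le20/9-2z$ and $1-r\ge8/9-2z>0$. Together with $\xi\le\beta/9$, inequality (10) then requires
$$2z^2-\frac{22}9z+\frac{193}{324}\le0.$$
This polynomial decreases on $[0,1/3]$ and equals $1/324$ at $z=1/3$, a contradiction. ∎

### Proof of Lemma 3

In this proof, subscripts $1$ and $2$ identify the two paths. Let their first two prices be $(d_1,v_1)$ and $(u_2,d_2)$. Let $q_i$ be the subgradient at $s_i$ from Lemma 1.

Set $\mathcal P=[0,U]$ in cases (a) and (c), and $\mathcal P=\{U\}$ in case (b). We first check that $v_1,u_2\in\mathcal P$ in case (b). By Lemma 2, $U$ is the only maximizer of the surcharge branch at $\alpha r_1+\beta d_1<r_2$. By increasing differences, it is also the only maximizer at $r_2$. Hence $v_1=u_2=U$.

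*Step 1: Reduction to two inequalities.* For $q\ge0$, define
$$G(r,q)=\max_{d\in[0,U],\,v\in\mathcal P}\ \Pi^+(r,d)+\gamma\Pi^-(\alpha r+\beta d,v)+\gamma^2q(\alpha^2r+\alpha\beta d+\beta v),$$
$$L(r,q)=\max_{u\in\mathcal P,\,d'\in[0,U]}\ \Pi^-(r,u)+\gamma\Pi^+(\alpha r+\beta u,d')+\gamma^2q(\alpha^2r+\alpha\beta u+\beta d').$$
Let $E=G-L$ and $V^*(q)=\max_s\{qs-V(s)\}$. Then
$$V(r)\ge\max\{G(r,q),L(r,q)\}-\gamma^2V^*(q).$$
The first path attains equality through $G$ at $(r_1,q_1)$, and the second through $L$ at $(r_2,q_2)$. So their prices are maximizers there, and
$$E(r_1,q_1)\ge0\ge E(r_2,q_2),\tag{11}$$
$$G(r_2,q_1)-G(r_1,q_1)\le V(r_2)-V(r_1)\le L(r_2,q_2)-L(r_1,q_2).\tag{12}$$

Both $G$ and $L$ are Lipschitz. By the envelope theorem, almost everywhere on each line parallel to an axis, the corresponding partial derivative is $\partial_rE=C$ or $\partial_qE=\gamma^2\beta S$, where
$$C=\eta^+(d-\gamma\alpha d')-\eta^-(u-\gamma\alpha v),\qquad S=(\alpha d+v)-(\alpha u+d')$$
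are evaluated at maximizers. We will prove, for every choice of maximizers, that
$$C>0\ \text{ on } [r_1,r_2]\times\{q_1\},\qquad S>0\ \text{ at }(r_2,q)\text{ whenever }q_1\le q\le q_2.\tag{13}$$

These inequalities imply the lemma. If $q_1\le q_2$, then (11) and (13) force $r_1=r_2$ and $q_1=q_2$. In that case $s_1-s_2=\beta S>0$.

If $q_1>q_2$, convexity of $V$ gives $s_1\ge s_2$. The objective defining $L$ is supermodular in $(r,q,u,d')$, and maximization over $(u,d')$ preserves supermodularity (Topkis 1998). If $r_1<r_2$, we would therefore have
$$G(r_2,q_1)-G(r_1,q_1)>L(r_2,q_1)-L(r_1,q_1)\ge L(r_2,q_2)-L(r_1,q_2),$$
contrary to (12).

It remains to prove (13). Write $k=\gamma\beta q$. Each objective is concave in each price separately, so all maximizers satisfy
$$d=\min\left\{U,\frac{b+\eta^+r+\gamma\beta\eta^-v+\gamma\alpha k}{2a_+}\right\},\qquad d'=\min\left\{U,\frac{b+\eta^+(\alpha r+\beta u)+k}{2a_+}\right\}.\tag{14}$$

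*Step 2: Case (a).* Here $\alpha=0$ and $q_1,q_2\le\eta^+U$. Since $b\le2aU$, neither minimum in (14) equals $U$. Also,
$$v=\min\left\{U,\frac{b+k+\eta^-d}{2a_-}\right\},\qquad 2a_-u\le b+\eta^-r+\gamma\eta^+d'.$$

The subgradient at $d_1<s_1$ is $\eta^-v_1$, and $v_1\ge U/2$ by (1) and (3). Thus $2q_1\ge\eta^-U$. Moreover $q_1>0$ even if $\eta^-=0$. Indeed, the surcharge branch then does not depend on $r$. If it attained $V(s_1)$, the price $v_1=s_1$ would be optimal at $s_1$, contrary to Lemma 1. So the first path discounts at $s_1$.

Let $q_1\le q\le\eta^+U$ and let $r$ be arbitrary. If $v=U$, then $S=U-d'>0$. If $v<U$, then
$$4a_+a_-S=2\delta(b+k-a_-u)+2\eta^-(a_+d-a_-u),$$
$$2(a_+d-a_-u)\ge\delta(r-\gamma d')+\gamma\eta^-S.$$
Since $b\ge a_-u$, these give
$$\bigl[4a_+a_--\gamma(\eta^-)^2\bigr]S\ge\gamma\delta(2q-\eta^-d')>0.$$
So $S>0$ in both situations.

Now let $q=q_1$ and $r\ge r_1$, and suppose $C=\eta^+d-\eta^-u\le0$. From $2a_+r_1>2a_+d_1\ge b+\eta^+r_1$, we get
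$$r>b/(2a+\eta^+).\tag{15}$$
First, $\eta^+(b+\eta^+r)\le2a_+\eta^-U\le a_+b$. Hence $(\eta^+)^2r\le ab$, and (15) gives $\eta^+<2a$.

Second, $d'<v$ gives $2a_-u\le b+\gamma\eta^-v+\eta^-r+\delta U$. With (14), this yields
$$0\ge2a_+a_-C\ge\delta\,(ab+a\eta^+r-a_+\eta^-U).$$
Since $2\eta^-U\le b$, we obtain $2a\eta^+r\le(\eta^+-a)b$. Now (15) gives $\eta^+>2a$. This contradiction proves (13) in case (a).

*Step 3: $S>0$ in cases (b) and (c).* Work at $r=r_2$ with $q\le q_2$, and suppose first that $v=U$.

We then have $u_2=U$. In case (b) this was shown above. In case (c), $v=U$ means $b+k\ge2aU$. The subgradient at $\alpha r_2+\beta u_2>s_2$ is at least $q_2\ge q$, so (3) gives $u_2=U$.

Put $e=U-r_2>0$ and
$$\tau=U-\frac{b+\eta^+r_2+\gamma\beta\eta^-U+\gamma\alpha k}{2a_+},\qquad \tau'=U-\frac{b+\eta^+(U-\alpha e)+k}{2a_+}.$$
By (14), $S\ge\tau'-\alpha\max\{\tau,0\}$. Both $\tau'$ and $\tau'-\alpha\tau$ decrease in $q$, so it suffices to show that they are positive at $q_2$.

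At $q_2$, we have $\tau'=U-d_2>0$. Suppose $\tau'\le\alpha\tau$, so that $\alpha,\tau>0$. By Lemma 1(ii), the price $d_2$ does at least as well as $U$ at the reference price $U-\alpha e$. Completing the square, this says $a_+\tau'^2\ge\delta U\alpha e$. Evaluating the objective of $G$ at $(U-\tau,U)$ now gives
$$E(r_2,q_2)\ge a_+(\tau^2-\gamma\tau'^2)-\nu\delta Ue\ge\delta Ue\,(\mu/\alpha-\nu)>0,$$
contrary to (11).

The alternative $v<U$ arises only in case (c). There $2av=b+k<2aU$, so $d<U$. By (14),
$$2a_+S\ge(w^2-\beta)b+(w^2-\mu)k-\bigl[2\alpha a+(1+\alpha)\eta^+\bigr]U.$$
Since $w^2-\beta=\alpha+\eta^+/a$, the right side is positive by Assumption 1(c).

*Step 4: $C>0$ in cases (b) and (c).* The prices $(v_1,\alpha d_1+\beta v_1)$ also lead from $r_1$ to $s_1$, so they earn no more than $(d_1,v_1)$. Omitting the subscript $1$, direct expansion gives
$$\begin{aligned}0&\le\Pi^+(r,d)+\gamma\Pi^-(\alpha r+\beta d,v)-\Pi^-(r,v)-\gamma\Pi^+(\alpha r+\beta v,\alpha d+\beta v)\\&=(\mu d-\gamma\alpha\beta v)\bigl[a(v-d)+\eta^+(r-d)\bigr]\\&\qquad-\nu(v-d)(b-a_-v)-\eta^-v\bigl[\nu(r-d)+\gamma\beta(v-d)\bigr].\end{aligned}$$
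Since $d_1<\min\{r_1,v_1\}$ and $b\ge a_-v_1$, it follows that
$$\mu d_1\ge\gamma\alpha\beta v_1.\tag{16}$$

We claim that $\mu r_1>\gamma\alpha\beta U$. If $v_1=U$, this follows from (16). Otherwise we are in case (c), which implies $b>(1+\alpha)aU$. Hence $v_1\ge b/(2a)>(1+\alpha)U/2$.

Put $K=b+\gamma^2\alpha\beta q_1\in[b,2av_1]$. Comparing $d_1$ with the feasible price $K/(2a)$ in Lemma 1(ii) gives $a_+d_1^2\ge K^2/(4a)$. Together with $2a_+d_1=K+\eta^+r_1$, this yields
$$(w+1)r_1\ge2wd_1\ge K/a>U.$$
If $\alpha w\ge1$, then (16) gives
$$\mu r_1>\gamma\alpha\beta U\,\frac{w(1+\alpha)}{w+1}\ge\gamma\alpha\beta U.$$
If $\alpha w<1$, then $r_1>\alpha U/(1+\alpha)$, and the claim follows from $\mu\ge\beta(1+\alpha)$.

In both (b) and (c), $C=\eta^+(d-\gamma\alpha d')-\nu\eta^-U$. If $d=U$, then $C\ge\nu\delta U>0$. If $d<U$ and $r\ge r_1$, then (14) and the claim give
$$2a_+(d-\gamma\alpha d')\ge\nu b+\gamma\beta\eta^-U+\eta^+(\mu r-\gamma\alpha\beta U)>(2\nu+\gamma\beta)\eta^-U.$$
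Hence $2a_+C>\eta^-U(\gamma\beta\eta^+-2\nu a)$. The right side is zero in case (c). It is nonnegative in case (b), where $\gamma\beta\delta\ge\nu(w+1)a_-$. This completes the proof of (13). ∎

### Proof of Proposition 1

Let $\mathcal D$ and $\mathcal S$ be the sets of reference prices at which some discount, respectively some surcharge, is optimal. By Lemma 1, they are closed and cover $[0,U]$. Also $0\notin\mathcal D$ and $U\notin\mathcal S$. Since $[0,U]$ is connected, $r_1=\min\mathcal D$ and $r_2=\max\mathcal S$ satisfy $r_1\le r_2$.

An optimal discount at $r_1$ leaves $\mathcal D$, so a surcharge follows it. Likewise, a discount follows an optimal surcharge at $r_2$. Lemma 3 gives $r_1=r_2=:R$, and the formula for $p^*$ follows.

Apply Lemma 3 again to the paths that start at $R$ with $p^+(R)$ and $p^-(R)$, and then follow $p^*$. This gives (4). ∎

### Proof of Proposition 2

By Lemma 1, each step moves the reference price by at least $\beta\varepsilon$. Monotonicity of the branches gives $r<f(r)\le B$ for $r\le R$, and $A\le f(r)<r$ for $r>R$. So every path enters $I=[A,B]$ and stays there, and runs of either type have bounded length.

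(i) Order $\mathbb Z\times I$ lexicographically and define
$$F(i,r)=\bigl(i+\mathbf 1\{r>R\},\,f(r)\bigr).$$
The first coordinate counts discounts. We check that $F$ is nondecreasing.

For two points with the same first coordinate, this follows from monotonicity of the branches. For $(i,r)$ and $(i',r')$ with $i<i'$, the first coordinates of the images are ordered. They coincide only if $i'=i+1$ and $r'\le R<r$. In that case $f(r)\le f(B)\le f(A)\le f(r')$ by (4).

Since $(0,r)<(1,r')$ for all $r,r'\in I$, applying $F^T$ shows that the discount counts of any two paths in $I$ over $T$ periods differ by at most one. The same holds for surcharge counts.

Let $m_T$ and $M_T$ be the smallest and largest surcharge counts. The first sequence is superadditive, the second is subadditive, and $M_T-m_T\le1$. By Fekete's lemma,
$$\sup_T m_T/T=\inf_T M_T/T=:\rho.$$
This proves (i). Bounded run lengths give $0<\rho<1$.

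(ii) Two surcharges separated by $g$ discounts form a window of length $g+2$ that contains two surcharges. By (i), no run of $g+2$ discounts can then occur. Within a run of discounts the reference price falls, and $p^+$ is nondecreasing.

(iii) Let $H$ be $F^n$ followed by subtraction of $n-m$ from the first coordinate. Since $H$ is nondecreasing on a totally ordered set, each of its orbits is monotone. By (i), the first coordinate is bounded along an orbit, so it is eventually constant. Thus $r_{in+j}$ is eventually monotone in $i$ for each $j$, and it converges.

The limits form an $n$-periodic path, which is optimal because the set of optimal pairs is closed. By Lemma 1(i), the original path eventually has the same pattern of discounts and surcharges as its limit. The limit therefore satisfies (i), has $m$ surcharges per period, and has least period $n$.

This pattern is unique up to a shift. Let $c_t$ count its surcharges in the first $t$ periods. Move the time origin to a maximum of the periodic sequence $c_t-\rho t$, so that $c_t\le\rho t$ for all $t\ge0$. Counts in windows of length $t$ differ by at most one and have average $\rho t$. Hence $c_t=\lfloor\rho t\rfloor$.

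The pattern also determines the prices, by the standard argument for monotone concave maps (Krasnosel'skii 1964). On a periodic path, $r_t$ and $q_{t+1}$ are linear functions of the price vector with nonnegative coefficients. So (3) has the form $p=\Phi(p)$, where $\Phi$ is nondecreasing. Since $b,U>0$, we have $\Phi(\theta p)>\theta\Phi(p)$ in every coordinate for $0<\theta<1$.

Suppose positive fixed points $p,p'$ satisfy $\theta=\min_t p'_t/p_t<1$. Then $p'\ge\Phi(\theta p)>\theta p$ in every coordinate, a contradiction. By symmetry, $p=p'$.

(iv) By Lemma 1(i), an asymptotically periodic path has an eventually periodic pattern. Its surcharge frequency is then rational. ∎

### Proof of Proposition 3

The hypothesis is Assumption 1(b) with $\alpha=0$. Every path contains a discount followed by a surcharge, so it reaches $U$ by Lemma 2. From $U$, the strategy makes finitely many discounts and returns to $U$. This proves the first assertion.

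Define
$$(Mg)(r)=\max_{p\in[0,U]}\{\Pi^+(r,p)+\gamma g(p)\},\qquad g_z(r)=\Pi^-(r,U)+\gamma z.$$
Then $(M^ng_z)(U)=W_n+\gamma^{n+1}z$, where $W_n$ does not depend on $z$. By the first assertion,
$$V(U)=\max_{n\ge1}\frac{W_n}{1-\gamma^{n+1}}.$$
Take $z=W_1/(1-\gamma^2)$ and write $g=g_z$. By Lemma 2, any optimal high-low cycle contains $U$. Such a cycle therefore exists if and only if $V(U)=z$, that is,
$$(M^ng)(U)\le(Mg)(U)\quad\text{for all }n\ge1.\tag{17}$$

The maximizer in $(Mg)(r)$ is $p(r)=(\hat b+\eta^+r)/(2a_+)<U$, and $(Mg)(r)=a_+p(r)^2+\gamma g(0)$. The function $h=Mg-g$ has derivative $\eta^+p(r)-\eta^-U$. This is nonnegative because $b\ge2\eta^-U$ and $\gamma\eta^+\ge2a$. Furthermore,
$$(M^2g-Mg)(r)=\max_{p\in[0,U]}\bigl\{-a_+(p-p(r))^2+\gamma h(p)\bigr\}.\tag{18}$$
The objective is strictly concave, and its maximizer is at least $p(r)$. By the envelope theorem, (18) is nondecreasing in $r$.

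If (18) is nonpositive at $U$, then $M^2g\le Mg$ everywhere, and monotonicity of $M$ gives (17). The converse is the case $n=2$ of (17).

At $r=U$, the derivative of the objective in (18) at $p=U$ is $b-2aU-\eta^+(U-\gamma p_L)<0$. The maximum is thus interior, and equals
$$\gamma\left[h(p_L)+\frac{\gamma a_+h'(p_L)^2}{4a_+^2-\gamma(\eta^+)^2}\right].$$
Here
$$h(p_L)=a_+\tilde p^{\,2}-\eta^-Up_L-(1-\gamma)g(0),\qquad h'(p_L)=\eta^+\tilde p-\eta^-U.$$
Finally, $z=(Mg)(U)$ gives $(1-\gamma^2)g(0)=U(b-a_-U)+\gamma a_+p_L^2$. Substitution yields (5), and the discount price is $p(U)=p_L$. ∎

### Proof of Proposition 4

By Lemma 1(ii), an optimal price at $r$ maximizes $\Pi(r,p)+(K-1)p$ for some $K\in[1,1.018]$. The two branch maximizers are $(K+\eta^\pm r)/(2a_\pm)$, and both are below $U$. Comparing their values shows that a discount requires $r\ge K/\ell$ and a surcharge requires $r\le K/\ell$, where $\ell=1+\sqrt{a_+a_-}$. Every optimal surcharge lies in $[0.495,0.513]$.

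For $\eta^+=1$, we have $K/\ell\in[0.412,0.422]$. A surcharge is followed by a discount of at most $0.383$, and then by a surcharge. Hence $\rho=1/2$.

For $\eta^+=24$, we have $K/\ell<0.17$. A surcharge is followed by a discount above $0.25$, and then by another discount. Hence $\rho\le1/3$.

It remains to show that $\rho$ is continuous in $\eta^+$. For $t\ge1$, the state $r_t=p_{t-1}$ of an optimal path is an interior maximizer of a locally smooth function plus the convex function $\gamma V$. So $V$ is differentiable at $r_t$.

By Lemma 1(ii), $V'(r_t)$ equals $\eta^+p$ for every optimal discount $p$ at $r_t$, and $\eta^-p$ for every optimal surcharge. The former is at least $1/4$, and the latter is positive and below $0.01$. The optimal price at $r_t$ is therefore unique, and every optimal path follows $p^*$ from period $1$ onward.

Let $\eta^+_i\to\eta^+$, and suppose the corresponding frequencies converge to $\rho'$. For each $i$, take a path of the optimal strategy in its invariant interval. A subsequence converges termwise. The limit is optimal for $\eta^+$ because $V$ is jointly continuous in $(r,\eta^+)$.

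By Lemma 1(i), the patterns converge as well. By Proposition 2(i), the limit has surcharge frequency $\rho'$. Since it follows $p^*$ from period $1$ onward, $\rho'=\rho(\eta^+)$. The intermediate value theorem completes the proof. ∎
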